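# Generalized Projection Algorithms without a Common Solution and a Characterization of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hybrid methods of Klin-eam, Suantai and Takahashi find a common element of the zero set of a maximal monotone operator $A$ and the fixed point set of a relatively nonexpansive mapping $T$ in a uniformly convex and uniformly smooth Banach space $E$. For bounded constraint sets, a constant resolvent parameter $r$ and generalized projections $T$, we prove that the methods always find a fixed point of $TJ_r$, whether or not a common element exists, if and only if $E$ is a Hilbert space. In every other such space there is an example in which plain iteration of $TJ_r$ reaches its unique fixed point in finitely many steps, while both methods stay away from it for an open set of initial points. We also show that, for problems with a common element, a pair of control sequences works in all these spaces exactly when it satisfies the original conditions along a subsequence.

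*Mathematics Subject Classification*: 47H05, 47H10, 47J25, 46C15.

*Key words and phrases*: Generalized projection, hybrid method, maximal monotone operator, relatively nonexpansive mapping, inner product space.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Let $A\subset E\times E^*$ be maximal monotone with $\operatorname{dom}A\subset C$ and resolvents $J_r=(J+rA)^{-1}J$, and let $T:C\to C$ be relatively nonexpansive. We consider the problem of finding a point of
$$F(T)\cap A^{-1}0 .$$
The notation is recalled in Section 2.

Hybrid methods solve such problems by projecting the initial point onto outer approximations of the solution set. In Hilbert spaces they were developed by Haugazeau [10], Solodov and Svaiter [22] and Nakajo and Takahashi [20]. The shrinking version is due to Takahashi, Takeuchi and Kubota [24], and the version based on Halpern's iteration to Martinez-Yanes and Xu [18]. Extensions to Banach spaces appear in [13, 19, 21], and Inoue, Takahashi and Zembayashi [11] applied them to the products $TJ_{r_n}$.

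Klin-eam, Suantai and Takahashi [15] combined these ideas. For $x_0\in C$, $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$, put
$$
\begin{cases}
w_n=TJ_{r_n}x_n,\qquad u_n=J^{-1}\big(\alpha_nJx_0+(1-\alpha_n)Jw_n\big),\\
H_n=\{z\in C:\phi(z,u_n)\le\phi(z,x_n)+\alpha_n(\|x_0\|^2+2\langle z,Jx_n-Jx_0\rangle)\},\\
Q_n=\{z\in C:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{M_{n+1}}x_0 .
\end{cases}\tag{1.1}
$$
The *normal hybrid method* uses $M_{n+1}=H_n\cap Q_n$, and the *shrinking projection method* uses $M_{n+1}=H_0\cap\dots\cap H_n$. We set $M_0=C$ and call a method *well defined* if no $M_n$ is empty.

**Theorem 1.1** (Klin-eam, Suantai and Takahashi [15]). *If $F(T)\cap A^{-1}0\ne\emptyset$, $\alpha_n\to0$ and $\inf_n r_n>0$, then both methods are well defined and converge strongly to $\Pi_{F(T)\cap A^{-1}0}x_0$.*

In a Hilbert space the first hypothesis is often unnecessary. If $T$ is nonexpansive, $C$ is bounded and $r_n=r$, then $TJ_r$ is nonexpansive and has a fixed point, and the methods find one; see [18, 24]. For two metric projections, these fixed points give the pairs of nearest points of the two sets, by Cheney and Goldstein [8]. See [5] for two resolvents and [7] for a survey of inconsistent problems.

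Less is known for Bregman distances such as $\phi$. The results on products in [11, 15, 17] assume a common fixed point, and the general hybrid scheme of [3] assumes that the mapping is quasi-nonexpansive in the Bregman sense. Bauschke, Combettes and Noll [4] allow disjoint sets, but they alternate a left and a right Bregman operator. The operators in (1.1) are both of the left type.

Our main result is that the Hilbert space extension holds in no other space. Since relative nonexpansiveness controls $T$ only with respect to its own fixed points, we take $T$ to be a generalized projection, which is nonexpansive when $E$ is a Hilbert space. In every non-Hilbert $E$, Theorem 3.1 gives an example in which a power of $TJ_r$ is constant, yet the hybrid iterates stay a positive distance from the fixed point. Changing the weights, the depth of the cuts or the number of retained cuts does not help. If $\dim E\ge3$, then $TJ_r$ can be taken to be the product of the generalized projections onto two segments. The resulting characterization of Hilbert spaces is Theorem 5.1. Like many classical characterizations (see [2]), it rests on the parallelogram law and on Kakutani's theorem [12].

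We also determine how far the two control conditions can be weakened uniformly over all $E$. Kimura and Takahashi [14] relaxed the coefficient conditions for a shrinking projection method. For the proximal point algorithm in Hilbert spaces, Brézis and Lions [6] obtained weak convergence under $\sum r_n^2=\infty$. Its hybrid version is usually stated with $\inf r_n>0$; see [9, Theorem 5.3]. Theorem 4.1 shows that, in the generality of Theorem 1.1, one may pass to a subsequence and do nothing more. The counterexample is a normed plane that depends on the control sequences, so necessity is not asserted for any one fixed space.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth. We call $E$ a Hilbert space if its given norm comes from an inner product. The mapping $J:E\to E^*$ is the derivative of $\frac12\|\cdot\|^2$. It is a norm-preserving, strictly monotone bijection with $J(tx)=tJx$ for $t\in\mathbb R$, and $J^{-1}$ is the duality mapping of $E^*$. Both are uniformly continuous on bounded sets; see [23]. The function
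$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2$$
satisfies $\phi(z,x)\ge(\|z\|-\|x\|)^2$ and
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle .\tag{2.1}$$
For a nonempty closed convex set $M$, the *generalized projection* $\Pi_Mx$ is the unique minimizer of $\phi(\cdot,x)$ on $M$.

A mapping $T:C\to C$ is *relatively nonexpansive* if its fixed point set $F(T)$ is nonempty, $\phi(u,Tx)\le\phi(u,x)$ for $u\in F(T)$ and $x\in C$, and $z_n\rightharpoonup z$ together with $\|z_n-Tz_n\|\to0$ implies $z\in F(T)$. In this case $F(T)$ is closed and convex [19]. The zero set of a maximal monotone operator is also closed and convex.

**Lemma 2.1** (Kamimura and Takahashi [13]). *If $\phi(y_n,z_n)\to0$ and one of the two sequences is bounded, then $\|y_n-z_n\|\to0$.*

**Lemma 2.2** (Alber [1]; see also [13]). *A point $z\in M$ equals $\Pi_Mx$ if and only if $\langle y-z,Jx-Jz\rangle\le0$ for all $y\in M$. Moreover, $\phi(y,\Pi_Mx)+\phi(\Pi_Mx,x)\le\phi(y,x)$ for $y\in M$.*

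Thus $\Pi_M$ is relatively nonexpansive and bounded on bounded sets. It is continuous by Lemma 2.1, because $z=\Pi_Mx$ and $z'=\Pi_Mx'$ satisfy $\phi(z,z')\le2\langle z-z',Jx-Jx'\rangle$. If $M$ is affine, the condition in Lemma 2.2 says that $Jx-Jz$ vanishes on $M-M$.

The duality mapping of a closed subspace $V$ is $x\mapsto Jx|_V$. Hence generalized projections of points of $V$ onto subsets of $V$ can be computed in $V$.

**Lemma 2.3** (see Kohsaka and Takahashi [16]). *If $A$ is maximal monotone, $r>0$ and $x\in E$, then $(Jx-JJ_rx)/r\in AJ_rx$, and*
$$\phi(u,J_rx)+\phi(J_rx,x)\le\phi(u,x)\qquad(u\in A^{-1}0).$$

We need three classical geometric facts.

**Lemma 2.4.**

(i) (Jordan and von Neumann; see [2].) *A norm satisfying the parallelogram law comes from an inner product.*

(ii) (Kakutani [12].) *A three-dimensional real normed space is an inner product space if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

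(iii) (Fundamental theorem of affine geometry.) *A bijection between real affine planes that maps collinear triples to collinear triples is affine.*

The next two lemmas isolate standard steps from [15, 19]. They apply to both methods. Lemma 2.2 gives $M_n\subset Q_n$, so in either method
$$M_n\cap H_n\subset M_{n+1}\subset H_n\cap Q_n .\tag{2.2}$$
By (2.1),
$$\phi(z,x_n)+\phi(x_n,x_0)\le\phi(z,x_0)\qquad(z\in Q_n).\tag{2.3}$$

**Lemma 2.5.**

(i) *$H_n=\{z\in C:2(1-\alpha_n)\langle z,Jx_n-Jw_n\rangle\le\|x_n\|^2+\alpha_n\|x_0\|^2-\|u_n\|^2\}$.*

(ii) *If $z\in C$ and $\phi(z,w_n)-\phi(z,x_n)\le\alpha_n\|x_n\|^2$, then $z\in H_n$.*

(iii) *If the method is well defined, $\{x_n\}$ is bounded and $\alpha_{n_k}\to0$, then $\|x_{n_k}-w_{n_k}\|\to0$.*

*Proof.* Expanding $\phi$ gives (i). The right side of the inequality defining $H_n$ equals
$$\alpha_n\phi(z,x_0)+(1-\alpha_n)\phi(z,x_n)+\alpha_n\|x_n\|^2 .$$
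By convexity of the squared dual norm, the left side is at most $\alpha_n\phi(z,x_0)+(1-\alpha_n)\phi(z,w_n)$. This proves (ii).

For (iii), take $z=x_{n+1}$ in (2.3). Then $\phi(x_n,x_0)$ is nondecreasing and $\phi(x_{n+1},x_n)\to0$. Since $x_{n+1}\in H_n$, we have $\phi(x_{n_k+1},u_{n_k})\to0$. Lemma 2.1 gives $\|x_{n_k}-u_{n_k}\|\to0$. The conclusion follows from
$$(1-\alpha_n)(Jw_n-Jx_n)=Ju_n-Jx_n-\alpha_n(Jx_0-Jx_n)$$
and the uniform continuity of $J$ and $J^{-1}$ on bounded sets. ∎

**Lemma 2.6.** *Let $F\subset C$ be nonempty, closed and convex, with $\phi(z,TJ_{r_n}x)\le\phi(z,x)$ for all $z\in F$, $x\in C$ and $n$. Then the method is well defined, $F\subset M_n$ for all $n$, and $\{x_n\}$ is bounded. If one weak cluster point of $\{x_n\}$ lies in $F$, then $x_n\to\Pi_Fx_0$.*

*Proof.* Lemma 2.5(ii) and (2.2) give $F\subset M_n$ by induction. Put $q=\Pi_Fx_0$. By (2.3), $\phi(x_n,x_0)$ increases to a limit $\ell\le\phi(q,x_0)$, so $\{x_n\}$ is bounded. If a weak cluster point lies in $F$, weak lower semicontinuity gives $\ell\ge\phi(q,x_0)$. Then $\phi(q,x_n)\to0$ by (2.3), and Lemma 2.1 applies. ∎

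## 3. Nonconvergence Theorem without a Common Solution

The lower bound of this section holds for a class of methods, which we define first.

Let $S:C\to C$, and define $Q_n$ as in (1.1). A finite or infinite sequence $x_0,x_1,\dots$ in $C$ is a *hybrid sequence for $S$* if $x_{n+1}=\Pi_{M_{n+1}}x_0$, where $\emptyset\ne M_{n+1}\subset Q_n$ and $M_{n+1}$ is the intersection of $C$ with a family of sets $\{z:\langle z,\zeta\rangle\le\beta\}$. The real numbers $\beta$ are arbitrary, and each $\zeta$ is a nonnegative linear combination of
$$Jx_i-JSx_i,\qquad Jx_0-Jx_i\qquad(0\le i\le n).$$
By (2.3), $\phi(x_n,x_0)$ is nondecreasing along every hybrid sequence.

When $r_n=r$, both methods (1.1) generate hybrid sequences for $TJ_r$, by Lemma 2.5(i) and (2.2). So do the methods of [11], whose cuts have the same normals. The weights may be arbitrary and may be chosen adaptively.

We write $i_D$ for the indicator function of $D$. Segments are understood to be compact.

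**Theorem 3.1.** *Let $E$ be a uniformly convex and uniformly smooth Banach space that is not a Hilbert space, and let $r>0$. There are segments $K,D$, a functional $b\in E^*$, a closed ball $B\supset K\cup D$ and a nonempty open set $U\subset B$ such that*
$$T=\Pi_K,\qquad A=\partial i_D-b/r,\qquad S=TJ_r$$
*have the following properties.*

(i) *Some power of $S$ is constant on $E$. In particular, $S$ has exactly one fixed point $x_*$.*

(ii) *For each $x_0\in U$ there is $c>0$ such that, for every closed convex $C\supset B$, every hybrid sequence for $S|_C$ starting at $x_0$ satisfies*
$$\|x_n-x_*\|\ge c\quad\text{and}\quad\|x_n-Sx_n\|\ge c\qquad\text{for all }n.$$

*If $\dim E\ge3$, one can take $b=0$, so that $S=\Pi_K\Pi_D$ for every $r$.*

*Proof.* We look for a segment $D=\{y(t):0\le t\le1\}$, where $y(t)=y(0)+tv$ and $v\ne0$, together with lines $L_k$ and functionals $b_k$, such that the functions
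$$d_k(t)=\langle v,\;J\Pi_{L_k}y(t)+b_k-Jy(t)\rangle$$
and the points $p_k=\Pi_{L_k}y(0)$, $q_k=\Pi_{L_k}y(1)$ satisfy:

- (a) $d_k>0$ on $[0,1]$ for every $k$;
- (b) $d_k(0)\to0$;
- (c) $p_k\to p$ and $q_k\to q$, where $q-p$ is not a nonnegative multiple of $v$.

Condition (a) drives the plain iteration to $q_k$, while (b) makes $p_k$ almost fixed. Condition (c) lets us place $x_0$ so that hybrid sequences move towards $p_k$ although $q_k$ is nearer. Steps 1 and 2 deduce the theorem from (a)–(c), and Steps 3 and 4 construct the data.

**Step 1: the plain iteration.** Fix $k$ and put $b=b_k$ and $K=\Pi_{L_k}(D)$. Then $K$ is a segment, and $\Pi_K=\Pi_{L_k}$ on $D$. The operator $A$ is the subdifferential of a proper lower semicontinuous convex function, so it is maximal monotone. For $y\in D$,
$$y=J_rx\iff\langle z-y,Jx+b-Jy\rangle\le0\quad\text{for all }z\in D.\tag{3.1}$$
Thus $J_rx=\Pi_DJ^{-1}(Jx+b)$, and $S$ is continuous.

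Define $\sigma:[0,1]\to[0,1]$ by $J_r\Pi_Ky(t)=y(\sigma(t))$. The function $\theta(t)=\langle v,Jy(t)\rangle$ is increasing and uniformly continuous on $[0,1]$. If $\sigma(t)<1$, then (3.1) with $z=y(1)$ gives
$$\theta(\sigma(t))-\theta(t)\ge d_k(t)\ge\min_{[0,1]}d_k>0 .$$
Hence there is $\delta>0$ with $\sigma(t)\ge\min\{1,t+\delta\}$ for all $t$. Since $S^m=\Pi_K(J_r\Pi_K)^{m-1}J_r$, we get $S^m\equiv q_k$ for $m\ge1+1/\delta$. This proves (i), with $x_*=q_k$.

**Step 2: hybrid sequences.** By (c) there is $\xi\in E^*$ with $\langle v,\xi\rangle<0<\langle q-p,\xi\rangle$. Put $x_0=J^{-1}(Jp+s\xi)$. By (2.1),
$$\phi(q,x_0)=\phi(q,p)+\phi(p,x_0)-2s\langle q-p,\xi\rangle .$$
Fix $s>0$ so large that $\phi(q,x_0)<\phi(p,x_0)$. Then fix $\tau\in(0,1)$ so close to $1$ that
$$\phi(q,x_0)<\phi\big(J^{-1}((1-\tau)Jx_0+\tau Jp),x_0\big).$$
Write $z(t)=J^{-1}((1-t)Jx_0+tJp_k)$. Since $\langle v,Jx_0-Jp_k\rangle\to s\langle v,\xi\rangle<0$, conditions (b) and (c) allow us to fix $k$ such that
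$$(1-\tau)\langle v,Jx_0-Jp_k\rangle+d_k(0)<0,\qquad\phi(q_k,x_0)<\phi(z(\tau),x_0).\tag{3.2}$$
With $k$ and $\tau$ fixed, (3.2) remains true as $x_0$ varies in a bounded open neighborhood $U$. Let $B$ be a closed ball centered at the origin and containing $U\cup K\cup D$. Fix $x_0\in U$ and a closed convex set $C\supset B$. Then $z(t)\in B$ for $0\le t\le1$.

Since $d_k(0)>0$, the first inequality in (3.2) gives $\langle v,Jx_0-Jp_k\rangle<0$. Therefore, for $0\le t\le\tau$,
$$\langle v,Jz(t)+b-Jy(0)\rangle=(1-t)\langle v,Jx_0-Jp_k\rangle+d_k(0)<0 .$$
By (3.1), $J_rz(t)=y(0)$, and so $Sz(t)=p_k$. With $\eta=Jp_k-Jx_0\neq0$, we obtain
$$Jz(t)-JSz(t)=-(1-t)\eta,\qquad Jx_0-Jz(t)=-t\eta\qquad(0\le t\le\tau).\tag{3.3}$$
The function $\beta(t)=\langle z(t),\eta\rangle$ is continuous and strictly increasing. By Lemma 2.2, $z(t)$ is the generalized projection of $x_0$ onto
$$G_t=\{z\in C:\langle z,\eta\rangle\ge\beta(t)\}.$$

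We claim that every hybrid sequence starting at $x_0$ lies in $Z=Z_1\cup Z_2$, where
$$Z_1=z([0,\tau]),\qquad Z_2=\{x\in E:\phi(x,x_0)\ge\phi(z(\tau),x_0)\}.$$
We have $x_0\in Z_1$. Suppose that $x_0,\dots,x_n\in Z$. If one of these points is in $Z_2$, then so is $x_{n+1}$, since $\phi(x_i,x_0)$ is nondecreasing. Otherwise they all lie in $Z_1$, and (3.3) shows that
$$M_{n+1}=\{z\in C:\langle z,\eta\rangle\ge\beta\}\quad\text{for some }\beta\in[-\infty,\infty).$$
If $\beta\le\beta(0)$, then $x_{n+1}=x_0$. If $\beta=\beta(t)$ with $0<t\le\tau$, then $x_{n+1}=z(t)$. If $\beta>\beta(\tau)$, then $x_{n+1}\in G_\tau\subset Z_2$. This proves the claim.

The set $Z$ is closed and independent of $C$. It does not contain the fixed point $q_k$, by (3.2) and (3.3). Hence $\operatorname{dist}(x_*,Z)>0$. Moreover, $\inf_{x\in Z}\|x-Sx\|>0$. Otherwise, since $S$ is continuous with values in the compact set $K$, a sequence in $Z$ would converge to a fixed point of $S$. This proves (ii).

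**Step 3: construction in any non-Hilbert space.** By Lemma 2.4(i), $E$ has a two-dimensional subspace $V$ that is not an inner product space. We may work in $V$ and extend the $b_k$ to $E$ afterwards, since (a)–(c) use only their values on $V$.

The dual $V^*$ is not an inner product space either, so there are $\zeta,g\in V^*$ with
$$\|\zeta+g\|^2+\|\zeta-g\|^2\ne2\|\zeta\|^2+2\|g\|^2 .\tag{3.4}$$
In particular $g\neq 0$. Let $L=\ker g$. By Lemma 2.2, there is a continuous function $\lambda:V\to\mathbb R$ such that
$$Jy-J\Pi_Ly=\lambda(y)g .$$

Suppose that $\lambda(y)$ depends only on $\langle y,g\rangle$. For $y=J^{-1}(tg)$ we have $\Pi_Ly=0$, $\lambda(y)=t$ and $\langle y,g\rangle=t\|g\|^2$. Hence $\langle y,g\rangle=\lambda(y)\|g\|^2$ for all $y$. The points $a_t=J^{-1}(\zeta+tg)$ all have the same projection onto $L$, so $\lambda(a_t)=\lambda(a_0)+t$. It follows that
$$\frac{d}{dt}\|\zeta+tg\|^2=2\langle a_t,g\rangle=2(\lambda(a_0)+t)\|g\|^2 .$$
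Integrating contradicts (3.4).

There are therefore $y_0,y_1$ with $\langle y_0,g\rangle=\langle y_1,g\rangle$ and $\lambda(y_0)>\lambda(y_1)$. Move $y_1$ slightly so that $\langle y_1-y_0,g\rangle>0$ and still $\lambda(y_0)>\lambda(y_1)$. Then replace $y_0$ by a maximum point of $\lambda$ on $[y_0,y_1]$. With $v=y_1-y_0$ and $y(t)=y_0+tv$, we now have
$$\langle v,g\rangle>0,\qquad\lambda(y_1)<\lambda(y_0)=\max_{0\le t\le1}\lambda(y(t)).$$
Take $L_k=L$ and $b_k=(\lambda(y_0)+1/k)g$. Then
$$d_k(t)=\big(\lambda(y_0)+1/k-\lambda(y(t))\big)\langle v,g\rangle,$$
which gives (a) and (b).

The points $p=\Pi_Ly_0$ and $q=\Pi_Ly_1$ are distinct, since otherwise
$$0<\langle v,Jy_1-Jy_0\rangle=(\lambda(y_1)-\lambda(y_0))\langle v,g\rangle<0 .$$
As $q-p\in L$ and $v\notin L$, condition (c) holds.

**Step 4: construction with $b_k=0$ when $\dim E\ge3$.** We now work in a three-dimensional subspace $V$ that is not an inner product space. By Lemma 2.4(ii), there is a nonzero $g\in V^*$ such that $P_0=\ker g$ is not the range of a linear projection of norm one. Let $P_1=\{y\in V:\langle y,g\rangle=1\}$, and let $\Gamma:P_1\to P_0$ be the restriction of $\Pi_{P_0}$. For $x\in P_0$ and $y\in P_1$,
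$$x=\Gamma y\iff Jx-Jy\text{ vanishes on }P_0\iff y=\Pi_{P_1}x .\tag{3.5}$$
Thus $\Gamma$ is a continuous bijection.

If $\Gamma$ were affine, it would extend to a linear map on $V$. This map would agree with $\Pi_{P_0}$ off $P_0$ by homogeneity, and then everywhere by continuity. But $\|\Pi_{P_0}x\|\le\|x\|$, by Lemma 2.2 with $y=0$. This contradicts the choice of $P_0$.

By Lemma 2.4(iii), there is a line $y(t)=y(0)+tv$ in $P_1$ whose image $\gamma(t)=\Gamma y(t)$ contains three noncollinear points, with parameters $t_1<t_2<t_3$. The linear functionals $\ell$ on $P_0$ satisfying
$$\ell(\gamma(t_2))>\max\{\ell(\gamma(t_1)),\ell(\gamma(t_3))\}$$
form a nonempty open set. Choose one with $\ell(v)\ne0$. Then $\ell\circ\gamma$ attains its maximum over $[t_1,t_3]$ at an interior point. After an affine change of parameter,
$$\ell(\gamma(t))\le\ell(p)\quad(|t|\le1),\qquad\text{where }p=\gamma(0).\tag{3.6}$$
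For $\varepsilon\ge0$, put
$$L^\varepsilon=\{x\in P_0:\ell(x)=\ell(p)+\varepsilon\},\qquad d^\varepsilon(t)=\langle v,J\Pi_{L^\varepsilon}y(t)-Jy(t)\rangle .$$

Let $\varepsilon>0$, $|t|\le1$ and $x=\Pi_{L^\varepsilon}y(t)$. If $d^\varepsilon(t)=0$, then $Jx-Jy(t)$ vanishes on $v$ and on $\ker\ell$, which together span $P_0$. By (3.5), $x=\gamma(t)$, contrary to (3.6). So $d^\varepsilon$ has a constant nonzero sign on $[-1,1]$. Replacing $v$ by $-v$ turns $d^\varepsilon(t)$ into $-d^\varepsilon(-t)$. We may therefore assume that $d^{\varepsilon_k}>0$ for a sequence $\varepsilon_k\downarrow0$. Then (a) holds with $L_k=L^{\varepsilon_k}$ and $b_k=0$.

For fixed $y\in V$, the points $\Pi_{L_k}y$ are bounded, because the lines $L_k$ all meet a fixed bounded set. Each cluster point $x$ lies in $L^0$, and $Jx-Jy$ vanishes on $\ker\ell$. Hence $\Pi_{L_k}y\to\Pi_{L^0}y$. In particular, $p_k\to p$ and $q_k\to q:=\Pi_{L^0}y(1)$. By (3.5),
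$$d_k(0)\to\langle v,Jp-Jy(0)\rangle=0,$$
which is (b). Finally,
$$\langle v,Jq-Jy(1)\rangle=\lim_kd_k(1)\ge0>\langle v,Jy(0)-Jy(1)\rangle=\langle v,Jp-Jy(1)\rangle .$$
Thus $q\ne p$. Since $\ell(q-p)=0\ne\ell(v)$, condition (c) holds. ∎

In these examples $T$ is relatively nonexpansive, and $A$ is maximal monotone with $\operatorname{dom}A\subset B$. Both $F(T)$ and $A^{-1}0$ are nonempty. Among the hypotheses of Theorem 1.1 on the operators, only the existence of a common element fails.

**Corollary 3.2.** *Take the data of Theorem 3.1, with $x_0\in U$, $C\supset B$ bounded, closed and convex, $r_n=r$ and $\liminf_n\alpha_n=0$. Then each method (1.1) produces an empty set $M_n$ after finitely many steps. If $b=0$, this holds for every sequence $\{r_n\}\subset(0,\infty)$.*

*Proof.* Otherwise Lemma 2.5(iii) gives $\liminf_n\|x_n-Sx_n\|=0$, contrary to Theorem 3.1(ii). ∎

## 4. Convergence Theorem under the Exact Control Condition

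We now assume that a common element exists and ask which control sequences work in every space.

**Theorem 4.1.** *Let $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$, and fix either method (1.1). The following are equivalent.*

(i) *The method converges strongly to $\Pi_{F(T)\cap A^{-1}0}x_0$ for every uniformly convex and uniformly smooth $E$ and all $C,A,T,x_0$ as in Section 1 with $F(T)\cap A^{-1}0\ne\emptyset$.*

(ii) *There is a subsequence $\{n_k\}$ with $\alpha_{n_k}\to0$ and $\inf_kr_{n_k}>0$.*

*If (ii) fails, there is a counterexample in which $\dim E=2$, $C$ is a segment, $T=I$, and $A$ is a subdifferential with a unique zero $x_*$, such that*
$$\|x_n-x_*\|>\tfrac12\|x_0-x_*\|\qquad\text{for all }n.$$

*Proof.* Assume (ii). Put $F=F(T)\cap A^{-1}0$ and $y_n=J_{r_n}x_n$. By Lemma 2.3, the hypothesis of Lemma 2.6 holds, and
$$\phi(y_n,x_n)\le\phi(u,x_n)-\phi(u,w_n)\qquad(u\in F).$$
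Along $\{n_k\}$, Lemma 2.5(iii) gives $\|x_n-w_n\|\to0$, so the right side tends to zero. Along the same subsequence we get
$$\|x_n-y_n\|\to0,\qquad\|y_n-Ty_n\|\to0,\qquad Ay_n\ni(Jx_n-Jy_n)/r_n\to0 .$$
A weak cluster point of $\{x_{n_k}\}$ therefore belongs to $F(T)$, and it belongs to $A^{-1}0$ by maximal monotonicity. Lemma 2.6 gives (i).

Assume now that (ii) fails.

**Step 1: choice of scales.** Call $a>0$ *$m$-admissible* if
$$\inf\{\alpha_n:n\ge m,\ r_n>a\}>0,$$
with the convention $\inf\emptyset=1$. This property persists when $a$ or $m$ increases. Since (ii) fails, each $a>0$ is $m$-admissible for some $m$. If $1$ is $m_0$-admissible, then $\max\{1,r_0,\dots,r_{m_0}\}$ is $0$-admissible. Hence the infima $\rho_m$ of the $m$-admissible numbers are finite and nonincreasing, and they tend to zero.

Put $b_m=c(\rho_m+2^{-m})$, with $c>0$ chosen so that $b_0=\frac12$. Then $b_m$ decreases strictly to zero, and
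$$e_m:=\inf\{\alpha_n:n\ge m,\ cr_n>b_m\}>0 .$$
Choose positive numbers $\tau_m$ recursively so that
$$\tau_m\le\min\{e_m,\,e_{m+1},\,b_m-b_{m+1}\},\qquad\tau_{m+1}\le\tfrac12\tau_m(b_m-b_{m+1}).\tag{4.1}$$
They also decrease strictly to zero.

Let $j$ be the odd increasing homeomorphism of $\mathbb R$ that satisfies $j(\tau_m)=b_m$, is affine on each $[\tau_{m+1},\tau_m]$, and equals $\kappa t$ for $t\ge\tau_0$, where $\kappa=b_0/\tau_0$. All its slopes are at least $1$. Its inverse $\psi$ satisfies
$$\int_0^{b_m}\psi\ \ge\ \tfrac12\tau_m(b_m-b_{m+1})\ \ge\ \tau_{m+1}.\tag{4.2}$$

**Step 2: the norm.** Define the even $C^1$ function
$$N(t)=\Big(1+2\int_0^tj\Big)^{1/2}\ge1 .$$
Except at $0$ and the points $\pm\tau_m$, we have $N''=(j'N^2-j^2)/N^3$. For $|t|<\tau_0$ this is positive, since $j'\ge1$ and $|j|\le\frac12$. For $|t|\ge\tau_0$ we have $N(t)^2=\mu+\kappa t^2$, where $\mu=N(\tau_0)^2-b_0\tau_0>0$, so $N''>0$ there too. As $N'$ is continuous, $N$ is strictly convex.

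On $E=\mathbb R^2$, set
$$\|(s,t)\|=|t|N(s/t)\quad(t\ne0),\qquad\|(s,0)\|=\sqrt\kappa\,|s| .$$
This function equals $(\kappa s^2+\mu t^2)^{1/2}$ when $|s|\ge\tau_0|t|$, and on each half-plane $\pm t>0$ it is the perspective of the convex function $N$. It is therefore $C^1$ and locally convex away from the origin. Hence it is convex on every line missing the origin, and by continuity on all of $\mathbb R^2$. Being positive off the origin and absolutely homogeneous, it is a smooth norm.

A nontrivial segment in the unit sphere would make $N$ affine on an interval, so the norm is strictly convex. By compactness, $E$ is uniformly convex and uniformly smooth.

**Step 3: the problem.** Write $p(t)=(t,1)$, and take
$$C=\{p(t):|t|\le\tau_0\},\qquad x_0=p(\tau_0),\qquad T=I,\qquad A=\partial h,$$
where $h(p(t))=ct$ on $C$ and $h=\infty$ elsewhere. The only zero of $A$ is $x_*=p(-\tau_0)$.

Since $\langle(1,0),Jp(t)\rangle=j(t)$, we have
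$$\phi(p(z),p(t))=N(z)^2-N(t)^2-2(z-t)j(t)=N(z)^2-1-2\int_0^{j(t)}(z-\psi(\zeta))\,d\zeta .\tag{4.3}$$
The point $J_rp(t)$ minimizes $2rh+\phi(\cdot,p(t))$. Hence, for $|t|\le\tau_0$,
$$J_rp(t)=p(s),\qquad\text{where }j(s)=\max\{j(t)-cr,\,-b_0\}.\tag{4.4}$$
By Lemma 2.6, the method is well defined and $x_*\in M_n$. Write $x_n=p(t_n)$. Since $\phi(p(t),x_0)$ is strictly decreasing for $t\le\tau_0$, we have $M_n=p([-\tau_0,t_n])$.

**Step 4: $t_n\ge\tau_n$ for all $n$.** This holds for $n=0$. Suppose it holds for $n$. Then $p(\tau_{n+1})\in M_n$, so by (2.2) it suffices to show that $p(\tau_{n+1})\in H_n$. Put
$$\zeta_1=j(t_n)\in[b_n,b_0],\qquad\zeta_0=\max\{\zeta_1-cr_n,\,-b_0\}<\zeta_1 .$$
By (4.3) and (4.4),
$$\Delta:=\phi(p(\tau_{n+1}),w_n)-\phi(p(\tau_{n+1}),x_n)=2\int_{\zeta_0}^{\zeta_1}(\tau_{n+1}-\psi(\zeta))\,d\zeta .$$
Since $\|x_n\|\ge1$, Lemma 2.5(ii) reduces the claim to $\Delta\le\alpha_n$.

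Suppose that $\zeta_0\ge0$. The mean of the increasing function $\psi$ on $[\zeta_0,\zeta_1]$ is at least its mean on $[0,\zeta_1]$. The latter is at least $\tau_{n+1}$, by (4.2) and $b_n\le\zeta_1\le1$. Thus $\Delta\le0$.

Suppose that $\zeta_0<0$. Then $cr_n\ge\zeta_1+|\zeta_0|>b_n$. Let $m\le n$ be the least index with $cr_n>b_m$, so that $\alpha_n\ge e_m$. Put $l=\max\{m-1,0\}$. Then $|\zeta_0|\le b_l$: this is clear for $m=0$, and for $m\ge1$ it follows from $|\zeta_0|<cr_n\le b_{m-1}$. Using $\zeta_1-\zeta_0\le1$, (4.2) and (4.1), we get
$$\Delta\le2\tau_{n+1}-2\int_0^{b_n}\psi+2\int_0^{b_l}\psi\le2b_l\tau_l\le\tau_l\le e_m\le\alpha_n .$$

The induction is complete. In particular $t_n>0$ for all $n$, so the iterates never reach the midpoint $p(0)$ of $x_0$ and $x_*$. ∎

For $\alpha_n\equiv0$, the methods (1.1) coincide with those of [11] with zero weights, and Theorem 4.1 takes the following form.

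**Corollary 4.2.** *If $\alpha_n\equiv0$, then statement (i) of Theorem 4.1 holds if and only if $\limsup_nr_n>0$.*

Thus even $r_n=1/\log(n+2)$ fails in some plane. On the same example, (4.4) shows that the proximal point algorithm $x_{n+1}=J_{r_n}x_n$ reaches $x_*$ in finitely many steps, since $\sum r_n=\infty$.

## 5. Applications

Combining Theorem 3.1 with the theory of nonexpansive mappings gives the announced characterization.

**Theorem 5.1.** *Let $E$ be uniformly convex and uniformly smooth, let $r_n=r>0$, and let $\{\alpha_n\}\subset[0,1]$ tend to zero. Fix either method (1.1). Consider all data consisting of nonempty bounded closed convex sets $K\subset C$, the mapping $T=\Pi_K$, a maximal monotone operator $A$ with $\operatorname{dom}A\subset C$, and a point $x_0\in C$. The following are equivalent.*

(i) *$E$ is a Hilbert space.*

(ii) *For all such data, the method is well defined and converges strongly to a fixed point of $TJ_r$.*

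(iii) *For all such data, the method is well defined.*

*If $\dim E\ge3$, these are also equivalent to each of the following.*

(iv) *The method is well defined for all such data in which $K$ is a segment and $A=\partial i_D$ for a segment $D$.*

(v) *$\Pi_K\Pi_D$ is relatively nonexpansive for all segments $K,D\subset E$.*

*Proof.* In a Hilbert space, a nonexpansive self-mapping of a nonempty bounded closed convex set has a fixed point, and a nonexpansive mapping with a fixed point is relatively nonexpansive; see [23]. Assume (i). Then $TJ_r:C\to C$ is nonexpansive, and Lemmas 2.5(iii) and 2.6 with $F=F(TJ_r)$ give (ii). Likewise, $\Pi_K\Pi_D$ is nonexpansive and has a fixed point in $K$, which gives (v).

Clearly (ii) implies (iii), and (iii) implies (iv). Statement (v) implies (iv) by Lemma 2.6 with $F=F(\Pi_K\Pi_D)$. Finally, if $E$ is not a Hilbert space, Corollary 3.2 with $C=B$ shows that (iii) fails, and that (iv) fails when $\dim E\ge3$. ∎

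In particular, (iii) fails in $\ell_p^2$, and (iv) and (v) fail in $\ell_p^3$, $\ell_p$ and $L_p[0,1]$, for every $p\in(1,\infty)$ other than $2$. We do not know whether (iv) or (v) characterizes the Euclidean plane among two-dimensional spaces.
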